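# The Throughput–Age of Information Capacity Region Is Undecidable with Two Unreliable Devices

Claude

*Autonomous unpublished manuscript*

## Abstract

The throughput–AoI capacity region of a wireless network is the set of throughput and average Age of Information (AoI) targets that some scheduling policy can meet. Wang and Hou bounded this region by explicit algebraic conditions, assuming a second-order approximation of AoI. We prove that the exact region has no computable description of that kind. Given a network and rational targets, deciding whether the targets are feasible is equivalent to the complement of the halting problem. This holds with one transmission per slot, two devices whose transmissions succeed with probability 2/3, and all other devices reliable. The number of devices is part of the input. When every device is reliable, the problem is decidable.

## 1 Introduction

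A remote monitoring application needs data that is both plentiful and fresh. Throughput measures the first requirement and Age of Information measures the second. Before promising a given service to its devices, a base station must know whether any policy can deliver it.

Wang and Hou [1] formalized this question as the throughput–AoI capacity region. They replaced AoI by a function of the mean and temporal variance of the delivery process, and obtained nearly matching inner and outer bounds under that approximation. It is natural to seek a sharper analysis that describes the true region, perhaps using more statistics of the delivery process. The model is a favorable one: it has a single hop, memoryless channels with known parameters, and immediate feedback.

We show that no algorithm decides membership in the true region. The proof rests on two observations. First, a throughput target and an AoI target together can confine the inter-delivery times of a reliable device to two values. Many such devices can force the remaining slots to follow the rules of any given finite automaton. Second, two unreliable devices that share the remaining slots benefit from small shifts of those slots, and the best shifts reveal comparisons between their ages. Ages are unbounded, so the automaton can use these comparisons to check whether the channel outcomes spell out a halting computation. If they ever do, it forbids the best shifts.

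The contributions are the following.

- Exact membership is undecidable for every fixed number of transmissions per slot. Two devices with success probability 2/3 suffice, together with an unbounded number of reliable devices (Theorem 1).
- Membership is decidable when all devices are reliable (Theorem 2).
- No algorithm converts every network into an exact description of its region by polynomial inequalities, even with auxiliary variables and quantifiers (Corollary 1).

These results concern exact feasibility of individual targets. They do not rule out approximations, and they do not assert that minimizing a weighted sum of AoIs is undecidable.

Section 2 discusses earlier work, and Section 3 gives the model and the theorems. Section 4 reduces feasibility to stationary schedules. Sections 5 and 6 construct the reliable devices. Section 7 adds the unreliable devices and completes the proof. Section 8 concludes.

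## 2 Related Work

Kadota, Sinha and Modiano [4] gave policies with approximation guarantees for AoI under throughput constraints. Guo et al. [2] developed the second-order framework used in [1], which was later extended to multichannel networks [3]. Tripathi and Modiano [6] characterized achievable age targets through the stability of virtual queues. None of these works gives a decision procedure for the exact region. Our two unreliable devices are served by the greedy rule that Kadota et al. [5] proved optimal for symmetric networks.

The closest hardness results concern decidable problems. A finite-horizon AoI scheduling problem is NP-hard [7]. So is scheduling with exact periods [8, 9], which is a special case of our problem. Pinwheel scheduling was recently proved NP-hard [10] and then PSPACE-complete [11], and general restless bandits are PSPACE-hard [13]. From this literature we borrow prime periods that reserve residue classes [8, 9], padding to full load [10], and periodic Boolean formulas [12].

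Undecidability is known for partially observed control [14], for the stability of queueing networks under given policies [15], and for network coding [16]. Our model has full observation, no queues and no coding. We use Minsky's encoding of counters as exponents [18]. Checking a computation through linear comparisons of elapsed times goes back to Alur and Dill [17]. In their model the comparisons are provided, whereas here they must be induced by average-AoI targets.

## 3 System Model

We use the model of [1]. In each slot, a base station schedules $M$ of $N$ devices. A transmission of device $i$ succeeds with probability $p_i\in(0,1]$, independently of the past and of the other transmissions. The device is *reliable* if $p_i=1$. Policies may be randomized and may use all past outcomes.

Let $Z_i(t)$ indicate a delivery by device $i$ in slot $t$. Its AoI satisfies $a_i(t+1)=1$ if $Z_i(t)=1$, and $a_i(t+1)=a_i(t)+1$ otherwise.

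**Definition 1.** Targets $(m,h)=\{(m_i,h_i)\}$ are *feasible* if some policy ensures, almost surely and for all $i$,
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T Z_i(t)\ge m_i,\qquad \limsup_{T\to\infty}\frac1T\sum_{t=1}^T a_i(t)\le h_i .$$
The *capacity region* is the set of feasible targets. The *membership problem* asks, given $N$ and rational $p,m,h$, whether $(m,h)$ is feasible.

**Theorem 1.** *For every fixed $M\ge1$, the membership problem is many-one equivalent to the complement of the halting problem. This remains true when $p_1=p_2=2/3$ and $p_i=1$ for all $i\ge3$.*

**Theorem 2.** *The membership problem is decidable when $p_i=1$ for all $i$.*

The bounds in [1] assert the existence of means and variances that satisfy finitely many algebraic conditions. They are therefore first-order formulas over $(\mathbb R,+,\times,\le)$. Theorem 1 excludes every computable, exact refinement of this form.

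**Corollary 1.** *No algorithm, given $N$, $M$ and rational $p$, outputs a first-order formula over $(\mathbb R,+,\times,\le)$ with rational coefficients that defines the capacity region.*

*Proof.* The truth of such a formula at a rational point is decidable [20]. ∎

## 4 Stationary Schedules and Prescribed Gaps

A *stationary schedule* is a shift-invariant law for the decisions and outcomes in slots $t\in\mathbb Z$ that respects the channel model. That is, given the past and the current decision, the current outcomes have their prescribed distribution. It *meets* $(m,h)$ if $\mathbb E Z_i(0)\ge m_i$ and $\mathbb E a_i(0)\le h_i$ for all $i$.

**Lemma 1.** *The following are equivalent.*

1. *$(m,h)$ is feasible.*
2. *Some stationary schedule meets $(m,h)$.*
3. *For every $T$, some $T$-slot policy, started with all ages equal to 1, has expected time averages that meet $(m,h)$.*

*Proof.* (1 ⇒ 2) View a feasible policy from a uniformly random slot in $\{1,\dots,T\}$, and take a weak subsequential limit as $T\to\infty$. The limit is shift-invariant. The channel conditions are linear identities between cylinder probabilities, so they pass to the limit. The functions $Z_i$ and $\min(a_i,K)$ are bounded and depend on finitely many slots. Fatou's lemma gives $\mathbb E Z_i(0)\ge m_i$ and $\mathbb E\min(a_i(0),K)\le h_i$. Now let $K\to\infty$.

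(2 ⇒ 3) Restrict the schedule to $T$ slots. Resetting the initial ages to 1 can only reduce AoI.

(3 ⇒ 1) In round $n$, run a fresh copy of the policy for $T_n=\lceil\log(n+1)\rceil$ slots. Then serve each device in turn until it succeeds. This second phase takes $R_n$ slots, where the $R_n$ are i.i.d. with all moments finite.

Fix a device $i$. Let $f$ be the time until its first delivery in the round, capped at $T_n$. Let $f'$ be its age after $T_n$ slots, computed as if it had started at 1. Its total age in round $n\ge2$ exceeds that of the $T_n$-slot policy by at most
$$R_{n-1}f+R_n(R_{n-1}+f'+R_n).$$
The total age of that policy is at least $\frac12\max(f,f'-1)^2$, so $f$ and $f'$ have mean $O(\sqrt{T_n})$. The total age in round $n$ is thus bounded by a variable of mean at most $T_nh_i+O(\sqrt{T_n})$.

These bounds are 1-dependent, with variances polylogarithmic in $n$. Kolmogorov's strong law applies to them, as it does to round lengths and delivery counts. Since $T_n\to\infty$, the targets are met. ∎

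*Proof of Theorem 2.* For each $T$, condition 3 is a finite linear program in the probabilities of histories. Hence infeasibility can be confirmed by a finite search, for any rational $p$.

Suppose all devices are reliable and $(m,h)$ is feasible. In a stationary schedule meeting $(m,h)$, the age vector takes countably many values, and almost surely every value that occurs recurs infinitely often in both directions. Cut the path at its visits to the first such value in a fixed enumeration. Each piece is one period of a periodic schedule. So the vector of mean throughputs and AoIs is a countable convex combination of those of periodic schedules.

In finite dimension, the mean of an integrable random vector lies in the convex hull of its values. Thus some finite mixture of periodic schedules meets $(m,h)$. Conversely, such a mixture, with uniformly random phases, is a stationary schedule. Feasibility can therefore also be confirmed by a finite search. Run the two searches in parallel. ∎

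From now on $M=1$. A *gap* is the time between consecutive deliveries of a device. For integers $k\le k'$ and rational $\kappa\in[k,k']$, a *$(k,k';\kappa)$-device* is a reliable device with targets
$$m=\frac1\kappa,\qquad h=\frac12\Big(k+k'+1-\frac{kk'}{\kappa}\Big).$$
If $k=k'$, we call it *rigid* with period $k$.

**Lemma 2.** *A $(k,k';\kappa)$-device meets its targets if its gaps lie in $\{k,k'\}$ and have average $\kappa$. Conversely, suppose a stationary schedule gives it throughput exactly $m$ and AoI at most $h$. If no gap lies strictly between $k$ and $k'$, then almost surely all its gaps lie in $\{k,k'\}$.*

*Proof.* A gap $g$ contributes total age
$$\tfrac12g(g+1)=\tfrac12\big[(k+k'+1)g-kk'\big]+\tfrac12(g-k)(g-k').$$
At throughput $1/\kappa$, the first term contributes exactly $h$ per slot. The second term is zero for $g\in\{k,k'\}$ and positive for $g\notin[k,k']$. ∎

We will repeatedly use the fact that two rigid devices avoid each other exactly when their phases differ modulo the gcd of their periods.

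## 5 Reserving a Periodic Set of Slots

The scheduler chooses every device's phase, so targets do not directly assign particular slots. This section shows that they can nevertheless force a prescribed pattern of free slots, up to translation, reflection and some incomplete extra copies.

**Lemma 3.** *Let $P$ be coprime to 30, and let $B\subset\mathbb Z$ be a nonempty $P$-periodic set of density below $1/6$. One can compute integers $\gamma,z$, a disjoint union $F=\gamma B\cup E\subset\mathbb Z$, and finitely many $(k,k';\kappa)$-devices with $k'\le k+1$, such that:*

- *(a) The devices have a periodic schedule that meets their targets and leaves exactly $F$ free.*
- *(b) In every stationary schedule in which their gaps take the prescribed values, the set they leave free is almost surely a translate of $F$ or of $-F$.*
- *(c) All prime factors of $z$ exceed $P$. The set $E$ has period $z\gamma P$, lies in $\bigcup_{j=1}^{29}\gamma(B+jP/30)$, and contains no whole residue class modulo $\gamma P$.*

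*Proof.* **Construction.** Put $C=5(6P+1)$, $Q=CP$ and $\gamma=6C$. A *cell* is a residue modulo $Q$. Its *row* and *column* are its residues modulo $P$ and modulo $C$. Let $A=\gamma B\bmod Q$, which lies in column 0.

A *pentagon* is a set of five cells congruent modulo $Q/5$. It contains at most one cell of $A$. A pentagon and its cells are *clean* if it contains none.

Let $y_j=j\cdot2^{-1}\bmod Q$ for $0\le j\le C$. These cells lie in distinct pentagons. Only the six with $j$ divisible by $C/5$ can fail to be clean, and only if their rows meet $A$. By the density assumption, we may translate $B$ so that all the $y_j$ are clean.

Choose distinct primes greater than $20Q$: a *label* $q_y$ for each cell $y\notin A$, and one more prime $q$. Set
$$z=q\prod_{y\notin A}q_y,\qquad \Lambda=\{\text{odd multiples of }z\}.$$
The devices and their intended slots are as follows.

1. *Label devices.* For each $y\notin A$, take $q_y-1$ rigid devices of period $Qq_y$. They occupy the slots of cell $y$ that are not divisible by $q_y$.
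2. *Anchor.* One rigid device of period $6z$ occupies $\Lambda\cap3\mathbb Z$.
3. *Guards.* There are $2|A|$ rigid devices of period $3Q$. They occupy the slots of the cells in $A$ that are not divisible by 3.
4. *Line devices.* For each row disjoint from $A$, take a rigid device of period $Pq\prod q_y$, where the product is over that row. For each nonzero column, do the same with $C$ in place of $P$. Each uses slots of its line divisible by all the labels of that line, with a private nonzero residue modulo $q$.
5. *Couplers.* For $1\le j\le C-2$, take a $(k,k+1;k+\frac12)$-device with $2k+1=Qq\,q_{y_j}q_{y_{j+1}}$. Its gaps alternate, so it alternates between cells $y_j$ and $y_{j+1}$. In each cell it uses slots divisible by that cell's label. It has two private nonzero residues modulo $q$.
6. *First fillers.* Rigid devices of period $2zQ$ occupy all remaining slots that lie outside $\Lambda$ and outside the cells of $A$.
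7. *Second fillers.* Rigid devices of period $6zQ/5$ occupy all slots of $\Lambda\setminus3\mathbb Z$ in clean cells.

The Chinese remainder theorem supplies the stated phases, and the stated slot sets are disjoint. The free set is
$$F=\{t\in3\mathbb Z\setminus\Lambda:\ t\bmod Q\in A\}\ \cup\ \{t\in\Lambda\setminus3\mathbb Z:\ t\bmod Q\text{ is neither clean nor in }A\}.$$
Its even part is $\gamma B$. Let $E$ be its odd part. We have $Q/5=\gamma P/30$, and every odd class modulo $6Q=\gamma P$ meets both $\Lambda$ and its complement. This proves (a) and (c).

For (b), take a sample path with the prescribed gaps, and translate it so that the anchor is in its intended position.

**Each label occupies one cell.** The anchor keeps the guards out of $3\mathbb Z$. A cell thus holds at most two guards, so guards occupy at least $|A|$ cells. Two label devices with different labels cannot share a cell, because their periods have gcd $Q$. The same holds for a label device and a guard.

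There are $Q-|A|$ labels. Hence each label occupies exactly one cell, where its devices leave one residue class modulo that label free. The guards occupy a set $A'$ of $|A|$ cells, where they leave only multiples of 3 free.

It follows that a rigid device can visit a labeled cell only if the label divides its period, and can visit $A'$ only if 3 divides its period. A line device visits every cell of some row or column, so that line carries exactly its labels. In particular, $C-1$ columns are fully labeled, and $A'$ lies in the remaining column.

**The labels are in the intended order.** Let $t_n$ be the slots of a coupler. Then $x_n=2t_n-n(2k+1)$ is a walk on $\mathbb Z$ with steps $\pm1$, and $t_n$ lies in cell $x_n/2\bmod Q$.

If $q_y$ is one of the coupler's two labels, then $2t_n\equiv x_n\pmod{q_y}$. So among the integers representing the cell with that label, only one class modulo $Qq_y$ can be visited. The others block the walk. It is therefore confined to fewer than $2Q$ integers, at most two of which carry its own labels. Call these its *home points*.

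An integer carrying another label $q_y$ can be visited only for $n$ in one class modulo $q_y$. An integer representing a cell of $A'$ can be visited only for $n$ in one class modulo 6, and distinct such integers are at least $C$ apart. The fraction of steps spent away from home is thus at most $\frac1{10}+\frac16<\frac12$. Hence two consecutive steps are at home, and the two home points are adjacent.

Moreover, $x_n=x_{n+2}$ is possible only at a home point. Applying this next to the maximum and the minimum of the walk shows that it stays within distance 1 of its home points.

The labels of $y_1,\dots,y_{C-1}$ therefore occupy distinct cells with successive differences $\pm2^{-1}$, necessarily all of the same sign. Reflect time if needed, and translate by a multiple of $6z$, so that each of these labels is in its intended cell. Neither operation moves the anchor.

These cells meet every row and every nonzero column. Hence every line device is on its intended line, which forces $A'=A$. Couplers visit only the cells $y_0,\dots,y_C$.

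**Everything outside $F$ is occupied.** Let $R$ be the set of slots outside $\Lambda$ in labeled cells. Devices of types 1, 4 and 6 have periods dividing $2zQ$. They cannot visit $A$. They cannot visit $\Lambda$ either, since the anchor meets every class modulo $2zQ$ in $\Lambda$. So they lie in $R$. By construction, the density of $R$ equals the total rate of types 1, 4, 5 and 6. Each coupler has its intended rate, because its walk is bounded.

A second filler occupies five classes modulo $6zQ$, one in each cell of a pentagon. They lie all inside or all outside $\Lambda$. If they are inside, the anchor and the guards force the filler into one of the intended positions of type 7.

Suppose $r$ second fillers lie outside $\Lambda$. They take at least $4r$ classes from $R$, so the couplers must move that much rate into $\Lambda$. But each vacated pentagon contains at most one $y_j$, so at most $r$ classes in $\Lambda$ are available to the couplers. Hence $r=0$.

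The couplers therefore lie in $R$, and the slots of $R$ not used by types 1, 4, 5 and 6 have density zero. In the original time coordinates these slots form a stationary random set, so that set is almost surely empty. ∎

## 6 A Finite Automaton Made of Reliable Devices

By an *automaton* we mean a finite directed graph whose edges carry letters in $\{0,\dots,D\}$. It is *alternating* if consecutive letters on every path have opposite parity.

**Lemma 4.** *Given an alternating automaton and an integer $P_0$, one can compute integers $\gamma$ and $P\ge P_0$, and reliable devices with rational targets and total throughput $1-1/(\gamma P)$, with the following properties. Write*
$$t_\ell=\gamma(\ell P+2d_\ell). \tag{1}$$

- *(a) Suppose an infinite path with letters $d_1,d_2,\dots$ is revealed online, its $\ell$-th edge just after slot $t_{\ell-1}$. Then the devices can meet their targets while leaving free exactly the slots $t_\ell$, apart from a finite initial segment.*
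- *(b) Suppose a stationary schedule gives the devices exactly their target throughputs and at most their target AoIs. Then almost surely their free slots are $\{\sigma+t_\ell\}$ or $\{\sigma-t_\ell\}$, where $(d_\ell)_{\ell\in\mathbb Z}$ labels a bi-infinite path. The sign and $\sigma$ are determined by the periodic set in Lemma 3(b).*

*Proof.* **A periodic formula.** We call each period of length $\gamma P$ a *lap*. In lap $\ell$, Boolean variables encode the automaton's state and the bits $\theta_i=\mathbf 1[d_\ell\ge i]$, $1\le i\le D$. Express validity of the transition as a 3-CNF formula in these variables, the state variables of lap $\ell-1$, and auxiliary variables of lap $\ell$.

We make each clause all positive or all negative. For each variable $u$, add a variable $\bar u$ and the clauses $u\vee\bar u$ and $\neg u\vee\neg\bar u$. Replace each original clause by $w_1\vee w_2\vee w_3$ on new variables, together with three clauses $\neg w_i\vee\neg u_i$, where $u_i$ represents the complement of the $i$-th literal. A valid transition has a satisfying assignment with exactly one true variable in each such triple.

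Add output symbols $o_1,\dots,o_{2D}$ and the clauses
$$o_{2i-1}\vee\theta_i,\qquad \neg o_{2i}\vee\neg\theta_i\qquad(1\le i\le D). \tag{2}$$
Give the clause containing $o_j$ *height* $j$. Give the other positive clauses distinct negative heights, and the other negative clauses distinct heights above $2D$. Then each variable's positive occurrences are lower than its negative ones. Choose $H$ larger than every absolute height plus 1.

**Sites and corridors.** A *site* is a lattice point of the plane with an interval of integer *levels*. A *corridor* $e$ is a line $x\mapsto\alpha_e+\beta_ex$ with an interval $I_e(x)$ of levels at each integer $x$. A device will move along its corridor, raising its level by 0 or 1 at each step.

A *chain* on $[u,v]$ is a site with those levels, crossed by $v-u$ *narrow* corridors whose intervals there are $\{j-1,j\}$, $u<j\le v$. Narrow corridor $j$ is *up* if it uses level $j$, and *down* otherwise. If corridor $j$ is up, then all higher ones must be up.

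We create the following sites.

- Each variable has a chain on $[-H,H]$ at $x=0$. One additional *wide* corridor crosses it, with $I(x)=[-H,H+x]$ for $-2H\le x\le0$ and $I(x)=[-H+x,H]$ for $0\le x\le2H$.
- The *output site* is a chain on $[0,2D]$ at the origin, with no additional corridor. Its narrow corridor $j$ represents $o_j$.
- A clause of height $j$ has a site at $x=1$. Narrow corridor $j$ of each of its variables or output symbols passes through it, and $I(1)$ is the whole site. The levels are $\{j-1,j\}$ for a negative clause, $\{j,j+1\}$ for a positive pair, and $\{j-1,j,j+1\}$ for a triple. The corridors of a triple also have $I(2)=\{j,j+1\}$.
- Wherever a corridor has more than one level at a point that is not yet a site, make that point a chain on those levels, using new narrow corridors.

Every site has as many corridors as levels, except that the output site has one spare level. Call a corridor *delayed* if it represents an occurrence of a variable from the previous lap.

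Number the corridors $1,\dots,n$, and choose a prime $U>10(n+H)$. On each corridor, the intervals with more than one level are consecutive, beginning with a pair $\{u,u+1\}$ and ending with a pair $\{v-1,v\}$. Put $\{u\}$ before them and $\{v\}$ after them. Continue with single levels that rise by 0 or 1 per step, so that corridor $e$ has level $2e+H-U$ at $x=-2U$ and level $2e+H$ for all $x\ge2U$.

Choose the ordinates of the variable and clause sites, and all undetermined slopes, as generic rationals. Then all slopes are distinct, and two lines meet at an integer $|x|\le2U$ only at a common site. This excludes only finitely many proper linear conditions. Scale the ordinates so that all $\alpha_e,\beta_e$ are multiples of 30.

**Placing the corridors in time.** Put $W=300U$, and take $V\equiv1\pmod{30}$ sufficiently large in terms of all preceding data and $P_0$. Define
$$k_e=W(V+\beta_e),\qquad L=W\prod_e(V+\beta_e),\qquad P=L+U,\qquad v_e=L/k_e .$$
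Both $P$ and $L/W$ are coprime to 30. Corridor $e$ has the points
$$W\alpha_e+xk_e+I_e(x),\qquad -2U\le x\le v_e-2U.$$
Its last point is its first point plus $P$. Extend it $P$-periodically, and let $B$ be the union of all corridors. For large $V$, the density of $B$ is below $1/6$, and the following three properties hold.

**(G1)** *From a point of corridor $e$, a step of $k_e$ or $k_e+1$ that lands in $B$ lands in the next interval of corridor $e$.*

For $|x|\le2U$, distinct points of the plane give distinct multiples of $W$, and all levels have absolute value below $U$. The claim then follows from the listed intervals. Elsewhere, corridor $e$ has residue $2e+H$ modulo $W$, so different corridors are never equal or adjacent.

**(G2)** *Every walk in $B$ of $n$ steps from $\{k_e,k_e+1\}$ visits corridor $e$.*

Two of its $n+1$ points, say $i$ steps apart, lie on the same corridor $e'$. As $V$ is large, they are also $i$ steps apart along $e'$. Thus $|i(k_e-k_{e'})|\le 2n+4H<W$. The slopes are distinct, so $e'=e$.

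**(G3)** *Points of two different sets $B+jP/30$, $0\le j<30$, never differ by a number in $[k_e,k_e+1]+P\mathbb Z$.*

Let $W'=PW/L$. Every point of $B$, and every number in $[k_e,k_e+1]+P\mathbb Z$, is within $2U$ of $W'\mathbb Z$. But $P/W'$ is an integer coprime to 30. So for $j\not\equiv0\pmod{30}$, the distance from $jP/30$ to $W'\mathbb Z$ is at least $W'/30\ge10U$.

**The devices.** Apply Lemma 3 to $B$, and add the following devices:

- for each undelayed corridor, one $(\gamma k_e,\gamma(k_e+1);\gamma P/v_e)$-device;
- for each delayed corridor, $v_e+1$ devices with these three parameters each increased by $\gamma P$;
- one rigid device of period $z\gamma P$ for each class of $E$ modulo that period.

Corridor $e$ receives $v_e$ slots per lap. So the total throughput is $1-1/(\gamma P)$.

**Proof of (a).** Use the schedule of Lemma 3(a), and place the last group of devices on $E$. The corridor devices follow their corridors in $\gamma B$. A delayed device advances one extra lap at each step, and the $v_e+1$ devices of its corridor start in different laps.

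In each lap, choose a satisfying assignment with exactly one true variable in each triple. Put all narrow corridors of a true variable up, and all those of a false variable down. The wide corridor takes the remaining level. Leave level $2d_\ell$ of the output site free.

A negative pair can fill its site unless both corridors are up. A positive pair can do so unless both are down. A triple with exactly one corridor up can also fill its site. In every auxiliary chain, the narrow corridors fill the levels around the one already taken.

All choices of lap $\ell$ take effect after slot $t_{\ell-1}$. All gaps and mean gaps are as prescribed, so Lemma 2 applies.

**Proof of (b).** By Lemmas 2 and 3, we may translate and reflect so that the added devices use only $F$. By (G3), no corridor device has a gap strictly between its two prescribed values. By Lemma 2 its gaps take exactly those values, and by (G3) it stays in one set $\gamma(B+jP/30)$. By (G1) and (G2), applied modulo $P$, it follows its own corridor there at all times.

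The device visits a given single-level point every lap, or every $v_e+1$ laps. Since $v_e+1\le P$ is coprime to $z$, and $F$ has period $z\gamma P$, the whole class of that point modulo $\gamma P$ lies in $F$. Lemma 3(c) now forces $j=0$.

The $v_e+1$ devices of a delayed corridor visit that point in different laps. So every corridor uses one level of each of its intervals in every lap. Exactly one slot of $\gamma B$ per lap remains, at the output site.

Declare a variable true if one of its positive occurrences is up. All its negative occurrences are then up. Declare $o_j$ true if its corridor is up. Two up corridors would collide at a negative clause, and two down corridors would collide at a positive pair. The top level of a triple can be reached only by an up corridor. Hence all clauses hold, and the variables describe a bi-infinite path.

Since $o_j$ is true exactly when the free level is below $j$, the clauses (2) make the free level $2d_\ell$. Finally, $z$ is odd and the automaton is alternating, so $d_{\ell+z}\ne d_\ell$. A rigid device of period $z\gamma P$ therefore cannot use the free output slots. These devices lie in $E$ and fill it. ∎

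## 7 Undecidability of the Capacity Region

Devices 1 and 2, with $p_1=p_2=2/3$, will use the slots (1). We call these transmissions *attempts*, and write $\omega_\ell\in\{0,1\}$ for the outcome of attempt $\ell$. Let $\ell-A_\ell$ and $\ell-G_\ell$ be the last and second-last successful attempts before $\ell$.

### 7.1 The AoI of the unreliable devices

**Lemma 5.** *Let $(d_\ell,\omega_\ell)$ be stationary, with $d$ bounded and $t_\ell$ increasing. Suppose $\omega_\ell$ is Bernoulli$(2/3)$ and independent of $(d_j)_{j\le\ell}$ and $(\omega_j)_{j<\ell}$ jointly. Then the mean AoIs of the two devices sum to at least*
$$1+\frac{7\gamma P}{2}+\frac{4\gamma}{3P}J(d), \tag{3}$$
*where*
$$J(d)=P\,\mathbb E[d_0(G_0-3)]+\tfrac32\,\mathbb E\big[\omega_0(d_0-d_{-G_0})^2\big].$$
*Equality holds if the scheduler switches devices after each success and at no other time.*

*Proof.* The smaller age is the time since the last success. The larger age is at least the time since the second-last success, with equality under the switching rule.

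Under that rule, a success at attempt 0 ends a gap
$$\Delta=\gamma\big(PG_0+2(d_0-d_{-G_0})\big).$$
The AoIs sum to $\mathbb E[\omega_0\Delta(\Delta+1)]/(2\gamma P)$. We have $\mathbb E[\omega_0\Delta]=2\gamma P$ and $\mathbb E[\omega_0G_0^2]=7$.

Let $G^+$ be the number of attempts after 0 up to and including the second success. It has mean 3 and is independent of $(d_0,\omega_0)$. Counting each gap at its left end gives
$$\mathbb E[\omega_0G_0d_{-G_0}]=\mathbb E[\omega_0d_0G^+]=\tfrac23\cdot3\,\mathbb E d_0 .$$
Also $\mathbb E[\omega_0G_0d_0]=\frac23\mathbb E[G_0d_0]$. Expanding $\Delta^2$ gives (3). ∎

### 7.2 Comparing the ages

Put $X_\ell=2A_\ell-3$ and $Y_\ell=2(G_\ell-A_\ell)-3$. These are independent odd integers with mean zero, each equal to $-1$ with probability $2/3$ and positive otherwise. The variable $G_{\ell+1}$ equals $A_\ell+1$ after a success and $G_\ell+1$ after a failure. Therefore
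$$G_\ell-3=\frac{X_\ell+Y_\ell}{2},\qquad \mathbb E[G_{\ell+1}-3\mid\text{history before }\omega_\ell]=\frac{3X_\ell+Y_\ell}{6}.$$

Suppose a bit $b_\ell$ is chosen before $\omega_\ell$, and $d_\ell$ contains a term $\alpha b_\ell+\beta b_{\ell-1}$. By stationarity, that term contributes $\mathbb E[b_0\,\varphi(X_0,Y_0)]$ to $\mathbb E[d_0(G_0-3)]$, where
$$\varphi(X,Y)=\alpha\,\frac{X+Y}2+\beta\,\frac{3X+Y}6. \tag{4}$$

We use seven bits. The first six correspond to the fractions $\lambda=r/s\in\{0,8,24,40,8/3,8/5\}$, in lowest terms.

| Bit | $(\alpha_i,\beta_i)$ | $\varphi_i$ |
|---|---|---|
| $i\le6$, for $\lambda=r/s$ | $(3r+s,\,-3r-3s)$ | $rY-sX$ |
| $i=7$ | $(3,-1)$ | $X+\frac43Y$ |

Since $r$ is even and $s,X,Y$ are odd, always $|\varphi_i|\ge1/3$. Define letters by
$$d_\ell=c+\varepsilon_\ell+\sum_{i=1}^7K_i\big(\alpha_ib_{i,\ell}+\beta_ib_{i,\ell-1}\big), \tag{5}$$
where $\varepsilon_\ell$ alternates between 0 and 1.

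For each $i$, the numbers $0,\alpha_i,\beta_i,\alpha_i+\beta_i$ are distinct. Choose positive even integers $K_1,\dots,K_7$ that increase fast enough for $d_\ell$ to determine $\varepsilon_\ell$ and both bit vectors $b_\ell,b_{\ell-1}$. Require also that
$$K_7/3\ge1+2\sum_{i\le6}K_i(|\alpha_i|+|\beta_i|). \tag{6}$$
Choose integers $c$ and $D$ so that all letters lie in $\{0,\dots,D\}$.

The *truthful* bits are $b^*_{i,\ell}=\mathbf 1[\varphi_i(X_\ell,Y_\ell)<0]$. In particular, the truthful bit for $\lambda$ reports whether $X_\ell>\lambda Y_\ell$. Let $d^*$ be the resulting letters, with $\varepsilon_0$ uniform and independent of the outcomes. Set $J^*=J(d^*)$.

**Lemma 6.** *Given $P$, the number $J^*$ is rational and can be computed exactly.*

*Proof.* Given $\varepsilon_0$ and $\omega_0$, the expressions defining $J^*$ depend only on $A_0$ and the four preceding spacings between successes. These are five independent geometric variables with mass function $2\cdot3^{-j}$, $j\ge1$. The expressions are piecewise linear in them, with finitely many pieces defined by rational linear inequalities and parities.

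The generating function of the lattice points in a rational polyhedron within the nonnegative orthant is a computable rational function over $\mathbb Q$ [19]. After splitting by parity, $J^*$ is a finite rational combination of values of such functions and their first derivatives. These values are taken at rational points inside the domain of convergence. ∎

**Lemma 7.** *Let $P>18D^2$.*

- *(a) If $d$ has the form (5) and satisfies the hypotheses of Lemma 5, then $J(d)\ge J^*$. Equality requires that almost surely all bits are truthful.*
- *(b) If $d'_\ell=-d_{-\ell}$, where $d$ has the form (5), and $d'$ satisfies the hypotheses of Lemma 5, then $J(d')>J^*$.*

*Proof.* (a) The letter $d_\ell$ determines $b_\ell$, so (4) applies. The sequence $\varepsilon$ is determined arbitrarily far in the past, so it is independent of the outcomes. Define $d^*$ with the same $\varepsilon$, and let $\eta=\Pr(b_0\ne b_0^*)$.

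The first term of $J(d)$ exceeds that of $J(d^*)$ by
$$P\sum_iK_i\,\mathbb E\big[(b_{i,0}-b^*_{i,0})\varphi_i\big]\ge P\eta/3 .$$
The squares in the second term are at most $D^2$, and they agree unless $d$ and $d^*$ differ at $0$ or at $-G_0$. We have $\Pr(d_0\ne d_0^*)\le2\eta$. Counting gaps at their left ends gives the same bound for $\Pr(\omega_0=1,\ d_{-G_0}\ne d^*_{-G_0})$. Hence
$$J(d)-J^*\ge(P/3-6D^2)\eta .$$

(b) Put $b'_\ell=b_{-\ell-1}$, which is determined by $d'_\ell$. In terms of $b'$, each pair $(\alpha_i,\beta_i)$ becomes $(-\beta_i,-\alpha_i)$. The seventh pair becomes $(1,-3)$, with $\varphi=-X$. Since $\mathbb E\max(X,0)=2/3$ and $\mathbb E|G_0-3|<2$,
$$\mathbb E[d'_0(G_0-3)]\ge-\tfrac23K_7-2\sum_{i\le6}K_i(|\alpha_i|+|\beta_i|)\ge1-K_7$$
by (6).

For truthful bits, every term $b^*_{i,0}\varphi_i$ is nonpositive. The event $X_0=Y_0=-1$ alone gives
$$\mathbb E[d^*_0(G_0-3)]\le-\tfrac49\cdot\tfrac73K_7<-K_7 .$$
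Thus $J(d')-J^*\ge P-\frac32D^2>0$. ∎

### 7.3 Checking a computation

A two-counter machine has instructions that increment a counter, or test a counter and decrement it if it is positive. Whether such a machine halts from zero counters is many-one equivalent to the halting problem [18]. Fix a machine whose first instruction does not halt.

After $j$ steps, encode its counters $c_1,c_2$ by $\nu_j=8^j3^{c_1}5^{c_2}$. Then $\nu_0=1$ and $\nu_{j+1}=\lambda\nu_j$, where $\lambda\in\{8,24,40,8/3,8/5\}$ is determined by the current instruction and $\nu_j\bmod15$.

A *run of value $\nu$* is a block of attempts that follows a success and consists of $\nu$ failures and then one success. The truthful bit for $\lambda=0$ reports whether the previous attempt failed. From it, a finite automaton can find the runs, compute their values modulo 15, and recognize the value 1.

The other bits let it verify multiplication. Suppose a run of value $\nu\ge1$ is followed by one of value $\nu'$, where $\lambda>1$ is one of the multipliers and $\lambda\nu$ is an integer. During the second run, $Y=2\nu-1$ and $A$ ranges over $1,\dots,\nu'+1$. Put $w_\lambda=\lfloor(\lambda-1)/2\rfloor$. Since $(\lambda-1)/2$ is not an integer,
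$$X>\lambda Y\iff A-1\ge\lambda\nu-w_\lambda .$$
Therefore
$$\nu'=\lambda\nu\iff\text{the truthful bit for }\lambda\text{ equals 1 exactly }w_\lambda+1\text{ times in the second run.} \tag{7}$$

Define the *monitor*, a finite alternating automaton, as follows. It reads letters of the form (5), checks that consecutive letters are consistent with (5), and interprets the bits as if they were truthful. Besides its finite counts within a run, it is either idle or holds an instruction and a residue modulo 15. When it detects the end of a run, it applies the first rule that fits.

1. If the run has value 1, it holds the initial instruction and residue 1.
2. If it holds an instruction, and the count in (7) is correct for the corresponding multiplier, it moves to the next instruction and stores the run's value modulo 15.
3. Otherwise it becomes idle.

Finally, delete every transition into a halting instruction.

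**Lemma 8.** *If the machine does not halt, the monitor, started idle at the beginning of a run, can read every truthful sequence. If the machine halts, then with positive probability the stationary truthful sequence labels no bi-infinite path.*

*Proof.* By (7) and induction, a monitor that is not idle on truthful input holds the instruction reached after some number $j$ of steps, and the last run had value $\nu_j$. This proves the first claim.

Suppose the machine halts after $j$ steps. With positive probability, runs of values $\nu_0,\dots,\nu_j$ begin at attempt 0. Whatever its earlier state, the monitor restarts after the first run. Since all later values exceed 1, it then follows the computation and needs a deleted transition. ∎

### 7.4 Proof of Theorem 1

The proof of Theorem 2 showed that infeasibility can always be confirmed by a finite search. So membership reduces to non-halting. We now give the reverse reduction.

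Given a two-counter machine, apply Lemma 4 to its monitor with $P_0=18D^2+1$. Add devices 1 and 2 with success probability $2/3$ and targets
$$m_1=m_2=\frac1{3\gamma P},\qquad h_1=h_2=\frac12\Big(1+\frac{7\gamma P}2+\frac{4\gamma}{3P}J^*\Big).$$
By Lemma 6, this is a computable rational instance. It satisfies $\sum_im_i/p_i=1$.

**Suppose the machine does not halt.** Start the monitor idle, as if two successes had just occurred, and always choose truthful bits. By Lemma 8 the letters form an infinite path. By Lemma 4(a), the reliable devices meet their targets and leave the slots (1) free. In those slots, switch between devices 1 and 2 after each success.

The gap ending at a success is a function of the last five run values and the parity of the attempt. These data form an irreducible, aperiodic, positive recurrent Markov chain indexed by successes, and the gaps have finite second moments. Averages over even and over odd successes therefore converge almost surely to the same limits. Each device obtains throughput $1/(3\gamma P)$ and half of the AoI in (3) with $J=J^*$. The instance is feasible.

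**Suppose the machine halts.** Assume the instance is feasible, and take a stationary schedule from Lemma 1. Since $\sum_i\mathbb EZ_i(0)/p_i=1$, every throughput equals its target. So Lemma 4(b) applies.

Condition on the periodic set of Lemma 3(b), which has finitely many possible values. That set is determined by the schedule before any given slot. Conditioning thus preserves the law of each outcome given its past. The conditional law is invariant under a shift by $z$ laps, and a uniform shift by $0,\dots,z-1$ laps makes the letters and outcomes stationary. The hypotheses of Lemma 5 then hold.

If the sign in Lemma 4(b) is negative, Lemma 7(b) gives $J>J^*$. If it is positive, the letters almost surely label a bi-infinite path of the monitor. By Lemma 8 they are not almost surely truthful, so Lemma 7(a) again gives $J>J^*$.

Averaging (3) over the finitely many conditions yields
$$\mathbb Ea_1(0)+\mathbb Ea_2(0)>h_1+h_2,$$
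a contradiction. This proves the theorem for $M=1$.

For $M>1$, add $M-1$ reliable devices with $m_i=h_i=1$. Any stationary schedule meeting these targets serves them in every slot, which leaves exactly the problem above. ∎

## 8 Conclusions

Membership in the throughput–AoI capacity region is decidable for reliable networks, and undecidable once two devices with success probability 2/3 are allowed. Any general computable description by algebraic conditions must therefore give up exactness, as the second-order approach does.

The reduction uses an unbounded number of reliable devices and targets that fill the channel exactly. It does not settle the problem for a fixed number of devices, for exactly one unreliable device, or for networks in which every device is unreliable.
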